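# The Limit of Unequal Data Protection for Random Regular LDPC Codes of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unequal data protection (UDP) seeks to improve the iterative decoding of a given low-density parity-check (LDPC) code by making some bits more reliable than others. We determine the most it can achieve on a random $(d,k)$-regular code, as the length and then $d$ tend to infinity, with success judged by density evolution. The designer sees the Tanner graph and gives each bit its own binary-input symmetric channel. The score is the noise entropy that belief propagation removes, as a fraction of the Shannon limit. If $(\ln k)/d\to\lambda>0$, the best score tends to an explicit function $E(\lambda)$. This function changes form at $\lambda_*\approx0.350$, beyond which $E(\lambda)\approx1-0.922e^{-\lambda}$. Uniform protection over the binary symmetric channel (BSC) scores at most about $0.314$. Every regular code without 4-cycles approaches $E(\lambda)$ using only BSCs and one-bit messages, and also under a bounded number of bit-flipping rounds on the finite graph itself. If $(\ln k)/d\to0$, which includes every fixed rate, no choice of channels and positions beats uniform protection over the BSC by more than a factor $1+o(1)$.

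## I. Introduction

The LDPC codes of Gallager [1] are usually brought closer to capacity by redesigning their graphs. Spatial coupling achieves capacity in this way [2]. So do irregular uncoupled ensembles, by a recent theorem of Mergen whose degree requirements are studied in [3]. UDP keeps the graph and redesigns the reliabilities of the bits. Dabak, Tiryaki, Calderbank, and Hareedy [4], following [5], make the parity bits of a regular code more reliable than its message bits. They also consider doping, in which the protected bits are known to the decoder. Using density evolution (DE) [6], they report threshold gains of up to 42.7% over the BSC, and comparable gains for a 3-level decoder.

These results raise the question of how much UDP can gain when the positions and reliabilities are chosen in the best possible way. To answer it we must fix the resource being spent. The comparison in [4] holds the average crossover probability fixed. Entropy is concave, so spreading the crossover probabilities at a fixed average also raises the capacity. We hold the average capacity fixed, which isolates the preference of the decoder.

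The difficulty is that the designer may use the graph. There are as many design parameters as bits, different checks may see different noise, and decoding may start in a small region and spread. No recursion over finitely many node types covers all such designs. Even when each bit is either known or erased, the problem is that of finding the largest triangular submatrix of the parity-check matrix. That problem underlies efficient encoding [7] and is studied for dense random matrices in [8].

We make four contributions, all for large degrees. First, we give a placement of BSCs on any regular code without 4-cycles that a Gallager B decoder corrects with efficiency approaching $E(\lambda)$. Second, we show that bit flipping corrects the same placement on the finite graph, with no further girth or expansion assumption. Third, we prove that on a random code no assignment of symmetric channels does better under DE for belief propagation (BP). Fourth, we show that at a fixed rate uniform protection over the BSC is already optimal to first order.

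Several ideas come from earlier work. Our staircase of reliabilities adapts the power allocation of sparse superposition codes [9]. The converse applies the potential function of [10], also used in [3], to the individual edges of one graph. We measure efficiency by the redundancy ratio of [11], where hard-decision decoding approaches capacity at high rates using coupled BCH component codes.

Section II gives the setup and the theorems. Sections III–V treat Gallager B, bit flipping, and BP in turn, and Section VI concludes.

## II. Preliminaries

Logarithms are natural, $h$ is the binary entropy, and $D(\cdot\|\cdot)$ is the binary relative entropy.

### A. UDP Setup

A *code* is a simple Tanner graph $G$ without 4-cycles. It has $n$ variable nodes (VNs) of degree $d$ and $m=nd/k$ check nodes (CNs) of degree $k>d$. We write $\partial v$ and $\partial c$ for neighborhoods.

An *assignment* gives each VN $v$ a binary-input memoryless symmetric (BMS) channel $W_v$, known to the decoder. A *doped* VN has a perfect channel. With $H(W_v)$ the conditional entropy of a uniform input given the output, the *efficiency* is
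$$\eta=\frac{\sum_vH(W_v)}{m\ln2}=\frac{1-\text{average capacity}}{1-\text{design rate}}.$$
The Shannon limit is $\eta=1$. By symmetry we assume that the all-zero word is sent.

### B. DE on a Given Graph

We use standard facts from [12, Ch. 4]. A BMS density $x$ is the law of the error probability $\pi\in[0,1/2]$ given the output. Given $\pi$, the log-likelihood ratio (LLR) is $\ln\frac{1-\pi}{\pi}$ with probability $1-\pi$ and its negative otherwise. Write $\circledast$ and $\boxplus$ for the VN and CN operations, and put
$$a_j(x)=\mathbb E(1-2\pi)^{2j},\qquad \omega_j=\frac1{2j(2j-1)},\qquad \sum_{j\ge1}\omega_j=\ln2.$$
Then $a_j(x\boxplus y)=a_j(x)a_j(y)$, the mean LLR of $x$ is $\sum_j4j\omega_ja_j(x)$, and
$$H(x)=\sum_j\omega_j(1-a_j(x)),\qquad H(x\circledast y)=\sum_j\omega_j(1-a_j(x))(1-a_j(y)).\tag{1}$$
We write $x\preceq y$ if $x$ is degraded with respect to $y$. Both operations preserve this order, and each $a_j$ increases along it.

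DE keeps one density per directed edge. An iteration maps the VN-to-CN densities $x_{vc}$ to
$$y_{cv}=\mathop{\boxplus}_{u\in\partial c\setminus v}x_{uc},\qquad x^+_{vc}=W_v\circledast\mathop{\circledast}_{c'\in\partial v\setminus c}y_{c'v},\qquad z_v=x^+_{vc}\circledast y_{cv}.\tag{2}$$
It starts from $x_{vc}=W_v$. Let $r_v$ be the error probability of the posterior $z_v$. An assignment is *decodable* if $r_v\to0$ for every $v$. Let $\eta^*(G)$ be the supremum of $\eta$ over decodable assignments. BP is optimal on computation trees, so DE success for any message-passing decoder implies decodability.

### C. Main Results

Define
$$b(s)=\frac{1-e^{-2s}}2,\qquad f(s)=h(b(s)),\qquad g(s)=f'(s)=e^{-2s}\ln\coth s.$$
Here $b(s)$ is the probability that a Poisson variable of mean $s$ is odd. The function $f$ is concave, and $g(s)=D(1-b(s)\|b(s))$ decreases from $\infty$ to $0$. Put
$$\Gamma(\mu)=\max_{s\ge0}\,[f(s)-\mu s]=\ln2-\int_0^\infty\min\{g(s),\mu\}\,ds,$$
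so that $\Gamma(g(s))=f(s)-sg(s)$. Let $s_*\approx0.4505$ be the positive solution of $f(s)-sg(s)=s$, and let $\lambda_*=g(s_*)\approx0.3501$. Define
$$\Delta(\lambda)=\begin{cases}\Gamma(\lambda),&\lambda\le\lambda_*,\\ s_*e^{\lambda_*-\lambda},&\lambda\ge\lambda_*,\end{cases}\qquad E(\lambda)=1-\frac{\Delta(\lambda)}{\ln2},\qquad E_{\rm unif}(\lambda)=\frac{\lambda\,g^{-1}(\lambda)}{\ln2}.$$

Throughout, $d\to\infty$ with $\lambda_d=(\ln k)/d\to\lambda\in[0,\infty]$. Asymptotic notation refers to this limit and is uniform in $n$. A property holds for *almost every code* if, for each large $d$, a uniformly random code has it with probability tending to one as $n\to\infty$.

**Theorem 1.**

(a) If $\lambda>0$, almost every code has $\eta^*(G)=E(\lambda)+o(1)$. The lower bound holds for every code, with BSCs and a Gallager B decoder whose thresholds depend on the VN and the iteration.

(b) If $\lambda=0$, almost every code has
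$$\eta^*(G)=(1+o(1))\frac{\lambda_d\ln(1/\lambda_d)}{4\ln2}.$$
Giving all bits the same BSC achieves this value.

(c) If $0<\lambda<\infty$, the best efficiency with a single BSC is $E_{\rm unif}(\lambda)+o(1)$. The scheme of [4], in which each CN has $d$ parity neighbors that are more reliable than the message bits, does no better in the limit.

**Theorem 2.** Let $\lambda>0$ and fix $\varepsilon,B>0$. For all large $d$, every code has an assignment of BSCs with $\eta\ge E(\lambda)-\varepsilon$ under which threshold bit flipping on $G$ leaves each bit wrong with probability at most $e^{-Bd}$. The number of rounds depends only on $\lambda$ and $\varepsilon$.

Thus the frame error rate vanishes whenever $n\le e^{O(d)}$. For finite $\lambda$ this includes array codes, which have $n=k^2$ [13].

For finite $\lambda$, our proofs of the upper bounds in (a) and (b) use only that $\sum_vr_v\le m/d^2$ at some iteration. In a random code, almost all neighborhoods of depth $o(\ln n)$ are trees. These bounds therefore also apply to BP on $G$ itself, if it reaches vanishing bit error rate in $o(\ln n)$ iterations.

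**Table I. Limiting efficiencies, evaluated numerically**

| $\lambda$ | 0.1 | 0.35 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Uniform BSC, $E_{\rm unif}$ | 0.109 | 0.228 | 0.313 | 0.263 | 0.093 |
| Optimal UDP, $E$ | 0.144 | 0.350 | 0.661 | 0.875 | 0.983 |
| Ratio | 1.33 | 1.54 | 2.11 | 3.33 | 10.6 |

The next lemma explains the change of form at $\lambda_*$.

**Lemma 1.** The number $s_*$ is well defined. As a function of $w\in(0,1]$, $\Delta(\ln(1/w))$ is convex and is at most $\Gamma(\ln(1/w))$.

*Proof.* Let $\chi(s)=1/s+g'(s)$. With $t=2s$,
$$\tfrac12e^{t}\chi(s)=\frac{e^t}t-\frac1{\sinh t}-\ln\coth\frac t2.$$
The derivative of the right side is $\frac{1+(t-1)e^t}{t^2}-\frac1{t^2}+\frac{e^t}{\sinh^2t}$. The first term is at least $1/2$, and $\sinh^{-2}t\ge t^{-2}-1/3$, so the derivative is positive. The right side runs from $-\infty$ to $\infty$. Hence $\chi$ changes sign exactly once, from negative to positive.

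The function $f-sg-s$ starts at $0$, tends to $-\infty$, and has derivative $-s\chi$. It therefore has a unique positive zero $s_*$, and $\chi>0$ on $[s_*,\infty)$.

Parametrize $w=e^{-g(s)}$. Then $d\Gamma/dw=s/w$, whose logarithmic derivative in $s$ is $\chi$. So $\Gamma$ is convex in $w$ for $s\ge s_*$. Also $d(\Gamma/w)/dw=(s-\Gamma)/w^2$, so $\Gamma/w$ is smallest at $s_*$. The tangent there passes through the origin and lies below the curve. The function $\Delta$ follows this tangent and then the curve. ∎

## III. BSC – Gallager B Decoder

We construct the placement and prove the lower bounds of Theorem 1.

### Placement of the Reliabilities

Let $\lambda>0$. Fix $\alpha\in(0,1]$ and $0<\mu<\lambda+\ln\alpha$. A fraction $\alpha$ of the CNs will form a *seed* that is decoded last. We can make $\alpha\Gamma(\mu)$ arbitrarily close to $\Delta(\lambda)$:

- If $\lambda\le\lambda_*$ or $\lambda=\infty$, take $\alpha=1$ and let $\mu\uparrow\lambda$.
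- Otherwise, take $\alpha=e^{\lambda_*-\lambda}$ and let $\mu\uparrow\lambda_*$.

Fix $\varepsilon>0$. By lower Riemann sums, there are levels $s_1>\dots>s_q>s_{q+1}=0$ and positive numbers $\theta_i^{\rm out}<g(s_i)$ and $\theta_i^{\rm in}<\min\{g(s_i),\mu\}$ with
$$\sum_i\big[(1-\alpha)\theta_i^{\rm out}+\alpha\theta_i^{\rm in}\big](s_i-s_{i+1})\ge\ln2-\alpha\Gamma(\mu)-\varepsilon.\tag{3}$$
If $\alpha<1$, fix $\beta\in(0,1)$ so small that $\beta[g(s_q)-\ln(1-\alpha)]<\lambda+\ln\alpha$. If $\alpha=1$, omit all outer classes below.

Given a set $A$ of CNs, we distinguish two kinds of VN.

- An *inner* VN has all its CNs in $A$. These $d'=d$ CNs are *active* for it.
- An *outer* VN has exactly $d'=\lceil\beta d\rceil$ CNs outside $A$. These are active for it.

Each kind has $q$ classes. Class $i$ sees a BSC with crossover probability $p=e^{-\theta_id'}$, where $\theta_i$ is $\theta_i^{\rm in}$ or $\theta_i^{\rm out}$ according to the kind.

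**Lemma 2.** For large $d$, every code has a set $A$ and an assignment in which each VN is doped or belongs to a class, with the following properties.

(i) At each CN, the crossover probabilities of the class-$i$ neighbors for which it is active sum to at most $(1+o(1))(s_i-s_{i+1})$.

(ii) Each CN has $O(1/p)$ neighbors in a class with crossover probability $p$.

(iii) $\eta\ln2\ge\ln2-\alpha\Gamma(\mu)-2\varepsilon$.

*Proof.* Put each CN in $A$ independently with probability $\alpha$. A CN in $A$ has on average $k\alpha^{d-1}$ inner neighbors. A CN outside $A$ has on average at least $k(1-\alpha)^{d'}\alpha^d$ outer neighbors. By the choice of $\mu$ and $\beta$, these numbers exceed the corresponding values of $1/p$ by exponential factors.

We can therefore assign classes independently to inner and outer VNs so that a CN has on average $(s_i-s_{i+1})/p$ class-$i$ neighbors of the kind for which it is active. Dope all other VNs. A CN in $A$ then has on average $\Theta(1/p)$ neighbors in each outer class.

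Counting active edges, inner class $i$ has expected size $\alpha m(s_i-s_{i+1})/(pd')$. The outer classes satisfy the same formula with $1-\alpha$ in place of $\alpha$. Since $h(p)\ge p\theta_id'$, the expected total entropy is at least $m$ times the left side of (3).

Call a CN *overloaded* if one of its class counts exceeds $1+1/d$ times its mean, given the status of the CN. Condition on the class of a VN $v$ and on which of its CNs lie in $A$. There are no 4-cycles, so for each $c\in\partial v$ the classes of the other $k-1$ neighbors remain independent, with the law they have given the status of $c$ alone. All nonzero means are $e^{\Omega(d)}$. Chebyshev's inequality shows that $v$ meets an overloaded CN with probability $o(1)$.

Dope every VN that meets an overloaded CN. This ensures (i) and (ii), and it removes an $o(1)$ fraction of the expected entropy. Some outcome therefore satisfies (iii). ∎

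### DE Analysis

Since $\theta_i<D(1-b(s_i)\|b(s_i))$, we can fix $\gamma>0$ and thresholds $\tau_i$ such that, for both kinds,
$$b(s_i)+\gamma<\tau_i<1-b(s_i)-\gamma,\qquad D(\tau_i-\gamma\,\|\,b(s_i))>\theta_i.\tag{4}$$
A CN sends the parity of its other inputs, and a doped VN always sends its known value. Outer class $i$ starts at iteration $i$, and inner class $i$ starts at iteration $q+i$. Before it starts, a VN sends its received bit. Afterwards it sends the opposite bit exactly when at least a fraction $\tau_i$ of its other active CNs disagree with the received bit.

The *load* of a CN is the sum of the error probabilities of its inputs. If the load is at most $s+o(1)$ and each term is $o(1)$, then each output is wrong with probability at most $b(s)+o(1)$.

Suppose the active CNs of a started class-$i$ VN have load at most $s_i+o(1)$. By (4) and the Chernoff bound, each of its messages is wrong with probability at most
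$$e^{-d'(D(\tau_i\|b(s_i))-o(1))}+p\,e^{-d'(D(1-\tau_i\|b(s_i))-o(1))}\le p\,e^{-\Omega(d)}.$$
By (ii), the whole class then adds only $e^{-\Omega(d)}$ to any load.

CNs outside $A$ have only outer noisy neighbors. By (i) and induction, their loads are at most $s_i+o(1)$ from iteration $i$ on. The same induction bounds the loads in $A$ by $s_i+o(1)$ from iteration $q+i$ on. After $2q$ iterations the largest load is $\xi=e^{-\Omega(d)}$.

Now let each noisy VN take the majority of its other active messages. A CN has $e^{O(d)}$ noisy neighbors, so the next largest load is at most $e^{O(d)}(4\xi)^{(d'-1)/2}\le\xi^2$. The loads tend to zero. With (iii), this proves the lower bound in Theorem 1(a).

### Uniform Protection

Let every bit have crossover probability $p=s/k$. If $0<\lambda<\infty$ and $s<g^{-1}(\lambda)$, the preceding analysis applies with a single class. It gives efficiency $s\lambda/\ln2+o(1)$, which proves the lower bound in (c).

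If $\lambda=0$, take $s=\frac{1-\varepsilon}4\ln(1/\lambda_d)$, which is at most $\ln d$. The first CN messages have bias $(1-2p)^{k-1}=\lambda_d^{(1-\varepsilon)/2+o(1)}$. By Hoeffding's inequality, their majority is wrong with probability at most $\exp(-d\lambda_d^{1-\varepsilon+o(1)})\le k^{-3}$. The load is then $\xi\le k^{-2}$, and further majority steps give $k(4\xi)^{(d-1)/2}\le\xi^2$. The efficiency is at least $s\ln(k/s)/(d\ln2)=(1-o(1))s\lambda_d/\ln2$. This proves the lower bound in (b).

## IV. BSC – Bit-Flipping Decoder

We prove Theorem 2 using the assignment of Lemma 2. Order the classes as outer $1,\dots,q$ followed by inner $1,\dots,q$, and give each class one round. In its round, a class-$i$ bit is flipped if at least $\tau_id'$ of its active checks are unsatisfied. One last round flips every noisy bit with more than $d'/2$ unsatisfied active checks.

### Witness Trees

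Let $v$ be a class-$i$ bit. The *interference* at one of its active checks is the parity of the channel errors on the other bits there whose class is not earlier than that of $v$. By (i), it is odd with probability at most $b(s_i)+o(1)$. Call $v$ *unlucky* in either of these cases:

- It is received correctly, and at least $(\tau_i-\gamma)d'$ of its interferences are odd.
- It is received wrongly, and at least $(1-\tau_i-\gamma)d'$ of its interferences are odd.

A bit *fails* if it is wrong after the round of its class. If a bit fails without being unlucky, at least $\gamma d'$ of its checks contain a failed bit of an earlier class. If a bit is wrong after the last round, at least $d'/2$ of its checks contain some other failed bit. In both cases these failed bits are distinct, because there are no 4-cycles.

Fix an integer $w\ge2$ and let $N=w^{2q+1}$. For large $d$, a bit that is wrong at the end is the root of a tree of at most $N$ distinct noisy bits, chosen greedily, with these properties:

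- The root and every other internal node have exactly $w$ children.
- Each child shares a check with its parent.
- Every leaf is unlucky.

### Probability of a Tree

Fix such a tree of bits and consider the at most $Nd$ checks adjacent to it. A bit outside the tree is *shared* if it lies in two or more of these checks, and *private* if it lies in exactly one. There are at most $(Nd)^2$ shared bits, each wrong with probability $e^{-\Omega(d)}$. Hence more than $\sqrt d$ of them are wrong with probability $e^{-\Omega(d^{3/2})}$.

Suppose at most $\sqrt d$ are wrong. For each leaf, discard the checks that contain another tree node, and compute the remaining interferences from private bits only. Any other bit lies in at most one check of this leaf, so the number of odd interferences drops by at most $N+\sqrt d$.

The modified interferences are independent of each other, across all leaves, and of the errors on the leaves. By (4) and the Chernoff bound, a leaf with crossover probability $p$ passes the correspondingly relaxed test for being unlucky with probability at most $pe^{-\kappa d}$. Here $\kappa>0$ does not depend on $w$, and these events are independent.

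By (ii), given its parent, a leaf in such a class can be chosen in $O(d/p)$ ways. An internal node can be chosen in at most $e^{Md}$ ways, where $M$ does not depend on $w$. A tree with $I\ge1$ internal nodes has $(w-1)I+1$ leaves. There are $O(1)$ shapes and class labelings, so a given bit is wrong at the end with probability at most
$$O(1)\max_{1\le I\le N}e^{Md(I-1)}\big(O(d)e^{-\kappa d}\big)^{(w-1)I+1}+e^{O(d)-\Omega(d^{3/2})}.$$
Choosing $\kappa(w-1)>M+B$ makes this at most $e^{-Bd}$ for large $d$. This proves Theorem 2. ∎

## V. BMS Channels – BP Decoder

We now prove the upper bounds. The channels are arbitrary and may depend on the graph.

### DE Equations and an Entropy Bound

Let $x(0)$ consist of useless densities, and obtain $x(l+1)$ from $x(l)$ by (2). For $t\in[0,1]$, let $x(l+t)$ be the mixture $(1-t)x(l)+tx(l+1)$. Define $y$, $x^+$, and $z$ at all real times by (2). They vary continuously in total variation, and $z_v(0)=W_v$. Monotonicity of DE gives
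$$x_{vc}\preceq x^+_{vc}\preceq z_v\quad\text{at all times}.\tag{5}$$
For each CN define
$$Q_c=\sum_j\omega_j\Big[1-\prod_{v\in\partial c}a_j(x_{vc})-\sum_{v\in\partial c}(1-a_j(x_{vc}))\,a_j(y_{cv})\Big].\tag{6}$$
The bracket is the probability that at least two of $k$ independent events occur, when their probabilities are $1-a_j(x_{vc})$.

**Lemma 3.** For every assignment and at every time,
$$m\ln2-\sum_vH(W_v)\ \ge\ \sum_cQ_c-\sum_vH(z_v).\tag{7}$$

*Proof.* Equality holds at time $0$. Between integer times, multilinearity and (1) give
$$\frac{d}{dt}H(z_v)=-\sum_{c\in\partial v}\sum_j\omega_j(1-a_j(x^+_{vc}))\,\frac{d}{dt}a_j(y_{cv}).$$
In the derivative of (6), the terms that differentiate $a_j(x_{vc})$ directly cancel, leaving
$$\frac{d}{dt}Q_c=-\sum_{v\in\partial c}\sum_j\omega_j(1-a_j(x_{vc}))\,\frac{d}{dt}a_j(y_{cv}).$$
Each $a_j(y_{cv})$ is nondecreasing. By (5), the right side of (7) is nonincreasing. ∎

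In particular $\eta^*\le1$, which settles $\lambda=\infty$.

Let $\delta_v=1-a_1(z_v)$, so that $2r_v\le\delta_v\le4r_v$. Let $U$ be a random set containing each VN $v$ independently with probability $\delta_v$. Since $a_j(x_{vc})\le a_1(z_v)$,
$$Q_c\ge\ln2\cdot\mathbb P(|U\cap\partial c|\ge2).\tag{8}$$

We compute graph probabilities in the configuration model. For fixed degrees it is simple and free of 4-cycles with probability bounded away from zero as $n\to\infty$ [14], so this suffices. When the sockets on one side carry $K$ possible labels, the labels seen on the other side are i.i.d. conditioned on their exact counts. The conditioning event has probability at least $(mk+1)^{-K}$.

### UDP Threshold Gains When $\lambda=0$

Fix $\varepsilon\in(0,1)$ and put $\nu=\ln(1/\lambda_d)$. Let $N(U)$ count the CNs with at most one neighbor in $U$. We claim that in almost every code,
$$N(U)\le3\lambda_dm/\varepsilon\quad\text{whenever }|U|\ge(1+\varepsilon)\nu n/k.\tag{9}$$
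By monotonicity it suffices to consider sets of the smallest allowed size. There are at most $\exp((1+\varepsilon+o(1))\lambda_d\nu m)$ of them.

For one such set, in the i.i.d. model, a CN has at most one edge into it with probability at most $\lambda_d^{1+\varepsilon-o(1)}$. The Chernoff bound shows that (9) fails for this set with probability at most $\exp(-(3-o(1))\lambda_d\nu m)$. A union bound proves the claim.

Take a decodable assignment. Stop at the first time when the average of $\delta_v$ is at most $\bar\delta=(1+2\varepsilon)\nu/k$. By (1) and two uses of Jensen's inequality,
$$\sum_vH(z_v)\le n\sum_j\omega_j\big(1-(1-\bar\delta)^j\big)=n\,h\Big(\frac{1-\sqrt{1-\bar\delta}}2\Big)\le(1+2\varepsilon+o(1))\frac{\lambda_d\nu m}4.$$
If the stopping time is $0$, this bounds $\sum_vH(W_v)$ directly.

Otherwise the average equals $\bar\delta$. By Chebyshev's inequality, the random set $U$ meets the size condition in (9) with probability tending to one as $n\to\infty$. For large $n$, (7) and (8) give
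$$\sum_vH(W_v)\le\sum_vH(z_v)+\ln2\cdot\mathbb EN(U)\le\sum_vH(z_v)+4\lambda_dm/\varepsilon.$$
Since $\nu\to\infty$ and $\varepsilon$ is arbitrary, Theorem 1(b) follows.

### Two Lemmas for $0<\lambda<\infty$

The first lemma limits how many VNs can be attached mostly to noisy CNs.

**Lemma 4.** Fix $\varepsilon>0$. There is a constant $C$ such that in almost every code, all weights $w_c\in[0,1]$ with average at most $e^{-\lambda-\varepsilon}$ satisfy
$$\sum_v\min\Big\{1,\ e^{\varepsilon d/2}\prod_{c\in\partial v}w_c\Big\}\le\frac{Cm}d.$$

*Proof.* Round the weights up to a fixed grid of $K$ values, fine enough that the average is at most $e^{-\lambda-3\varepsilon/4}$. Fix one rounded weighting. In the i.i.d. model the summands are independent and lie in $[0,1]$. Their total mean is at most $ne^{-(\lambda+\varepsilon/4)d}\le me^{-\varepsilon d/5}$.

The Chernoff bound gives failure probability at most $e^{-C\varepsilon m/6}$ for large $d$. Take $C\varepsilon/6>1+\ln K$ and sum over the $K^m$ weightings. ∎

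The second lemma measures errors that the decoder does not suspect. Let $\psi(\Lambda)$ equal $1$ for $\Lambda\le-2\sqrt d$, equal $0$ for $\Lambda\ge-\sqrt d$, and be linear in between. For a density with LLR $\Lambda$, put $\rho=\mathbb E\psi(\Lambda)$.

**Lemma 5.** Let $\Lambda=\Lambda_0+\sum_iL_i$ be a sum of independent LLRs of BMS channels. Suppose there are at most $d$ terms $L_i$, and $|L_i|\le\ell$ with $1\le\ell<\sqrt d$. If the resulting density has entropy $H$ and error probability $r$, then
$$H\le\rho\ln(1/\rho)-\rho\sum_i\mathbb EL_i+6\ell^2\sqrt d\,r.$$

*Proof.* Since $h(\pi)\le\pi\ln\frac{1-\pi}\pi+2\pi$ and $\mathbb P(\Lambda<0)\le r$,
$$H\le\mathbb E(-\Lambda)_++2r\le\mathbb E[-\Lambda\psi(\Lambda)]+(2\sqrt d+2)r.$$
We have $\mathbb Ee^{-\Lambda_0}\le1$, so Jensen's inequality gives $\mathbb E[-\Lambda_0\psi(\Lambda)]\le\rho\ln(1/\rho)$.

Next, $\Lambda-L_i$ is independent of $L_i$. Therefore
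$$\mathbb E[(L_i-\mathbb EL_i)\psi(\Lambda)]=\mathbb E\big[(L_i-\mathbb EL_i)(\psi(\Lambda)-\psi(\Lambda-L_i))\big].$$
The difference of the two values of $\psi$ is at most $\ell/\sqrt d$ in magnitude, and it vanishes unless $\Lambda<0$. The expectation is thus at most $2\ell^2r/\sqrt d$ in magnitude. Summing over $i$ finishes the proof. ∎

Let $\rho_v$ be the value of $\rho$ for $z_v$. Then $\rho_v\le\mathbb E[\pi;\,\pi\le e^{-\sqrt d}]\le e^{-\sqrt d}$. Using (5) and $1-e^{-x}\ge x-x^2/2$, we obtain
$$1-a_j(x_{vc})\ge1-a_j(z_v)\ge4j\rho_v\big(1-2je^{-\sqrt d}\big).\tag{10}$$

### UDP Threshold Gains When $0<\lambda<\infty$

Fix $\varepsilon>0$, a code satisfying Lemma 4, and a decodable assignment. Put
$$S_c=\sum_{v\in\partial c}\rho_v,\qquad R_c=\sum_{v\in\partial c}r_v\ \ge S_c.$$
Choose $\sigma\in(0,1)$ with $f(\sigma)\le\varepsilon$ and $g(\sigma)>\lambda+\varepsilon$, and let $J=\lceil1/\varepsilon\rceil$. By (8) and Chebyshev's inequality, there is a constant $K$ such that $R_c\ge K$ implies $Q_c\ge\ln2-\varepsilon$.

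*Step 1: choice of time.* Define
$$T_c=\sigma+S_c+(R_c-K)_+,\qquad\gamma_c=g(T_c).$$
The average of $e^{-\gamma_c}$ is continuous in time. Once $\sum_vr_v\le m/d^2$, it equals $e^{-g(\sigma)}+o(1)$, which is less than $e^{-\lambda-\varepsilon}$. If it starts at or above $e^{-\lambda-\varepsilon}$, stop at a time when
$$\frac1m\sum_ce^{-\gamma_c}=e^{-\lambda-\varepsilon}.\tag{11}$$
Otherwise stay at time $0$ and increase all $T_c$ by a common amount until (11) holds. All quantities below refer to the chosen time.

*Step 2: few errors remain.* Put $w_v=\exp(-\sum_{c\in\partial v}\gamma_c)$. Lemma 4 gives $\sum_vw_v\le Cm/d$. It also shows that at most $Cm/d$ VNs have $\sum_{c\in\partial v}\gamma_c\le\varepsilon d/2$. For the remaining VNs,
$$\frac{\varepsilon d}2\sum r_v\le\sum_cR_c\gamma_c\le\sum_c(T_c+K)g(T_c)\le m(\ln2+Kg(\sigma)).$$
Hence $\sum_vr_v=O(m/d)$ over all VNs.

*Step 3: the VN terms.* Suppose $S_c\ge\sigma$, and take $j=\lfloor e^{\sqrt d}/4\rfloor$ in (10). Then
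$$a_j(y_{cv})\le\exp\big(-2j(\sigma-e^{-\sqrt d})\big).$$
By Markov's inequality, the message $y_{cv}$ has $\pi\le\sigma/6$ with probability at most $e^{-j\sigma/2}$. Outside this event its LLR has magnitude at most $\ell=\ln(6/\sigma)$.

Replace these exceptional messages by erasures. Apply Lemma 5 to the messages from CNs with $S_c\ge\sigma$, putting the channel and all other messages into $\Lambda_0$. Define
$$G_{cv}=\mathbf 1\{S_c\ge\sigma\}\sum_{j\le J}4j\omega_ja_j(y_{cv}),$$
which is a partial sum of the series for the mean LLR. The replacement changes $H(z_v)$, $r_v$, $\rho_v$, $\rho_v\ln(1/\rho_v)$, and $G_{cv}$ by at most $e^{-d^2}$. This is negligible because $n\le me^{O(d)}$.

Also $\rho_v\ln(1/\rho_v)\le\rho_v\ln(1/w_v)+w_v$. Summing over $v$ and using Step 2 gives
$$\sum_vH(z_v)\le\sum_c\Big[T_c\gamma_c-\sum_{v\in\partial c}\rho_vG_{cv}\Big]+o(m),\tag{12}$$
where we used $S_c\le T_c$.

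*Step 4: the CN terms.* We claim that every CN satisfies
$$Q_c+\sum_{v\in\partial c}\rho_vG_{cv}\ge f(T_c)-2\varepsilon.\tag{13}$$
If the time is $0$ or $R_c\ge K$, then $Q_c\ge\ln2-\varepsilon$ and (13) holds. Otherwise $T_c=\sigma+S_c$, so $f(T_c)\le f(S_c)+\varepsilon$. If $S_c<\sigma$, the right side of (13) is at most zero.

Suppose finally that $S_c\ge\sigma$. Fix $j\le J$ and write
$$\zeta=1-2Je^{-\sqrt d},\qquad a_v=a_j(x_{vc}),\qquad a'_v=1-4j\zeta\rho_v.$$
By (10), $a'_v\ge a_v\ge0$. Expanding the product gives
$$\prod_va'_v\ge\prod_va_v+\sum_v(a'_v-a_v)\,a_j(y_{cv}).$$
Consequently the $j$th bracket in (6), plus $\sum_v4j\rho_va_j(y_{cv})$, is at least
$$1-\prod_va'_v\ge1-e^{-4j\zeta S_c}\ge\zeta\,(1-e^{-4jS_c}).$$
Now $f(s)=\sum_j\omega_j(1-e^{-4js})$ and $\sum_{j>J}\omega_j\le1/(4J)$. The brackets with $j>J$ are nonnegative. Summing with weights $\omega_j$ bounds the left side of (13) below by $f(S_c)-\varepsilon$ for large $d$. This proves (13).

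*Step 5: convexity.* Combining (7), (12), and (13),
$$\ln2\,(1-\eta)\ge\frac1m\sum_c\big[f(T_c)-T_cg(T_c)\big]-2\varepsilon-o(1)=\frac1m\sum_c\Gamma(\gamma_c)-2\varepsilon-o(1).$$
By Lemma 1, Jensen's inequality, and (11), the last average is at least $\Delta(\lambda+\varepsilon)$. Letting $\varepsilon\to0$ completes the proof of Theorem 1(a). ∎

### Uniform Protection and Reliable Parity Bits

It remains to prove the upper bound in (c). Let all bits have crossover probability $p=s/k$, and fix $g^{-1}(\lambda)<s'<s''<s$. For a VN message, put $Z=\pi\mathbf 1\{\pi\le d^{-2}\}$. We show by induction that $\mathbb EZ\ge s''/k$ at every iteration. This holds initially.

Given the reliabilities of its inputs, a CN message is a BSC with crossover probability $b(X)$, where
$$X=-\tfrac12\sum_u\ln(1-2\pi_u)\ge\sum_uZ_u.$$
Chebyshev's inequality gives $\mathbb P(X<s')=O(d^{-2})$. So with probability $1-o(1)$, all messages entering a VN have $X\ge s'$. Their LLRs are then bounded and have means at most $g(s')$. Their sum is at most $d(g(s')+o(1))$ with probability $1-o(1)$.

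A wrongly received bit has channel LLR $-d(\lambda+o(1))$, and $g(s')<\lambda$. Its outgoing LLR is therefore below $-2\ln d$ with probability $1-o(1)$. Thus $\mathbb EZ\ge(1-o(1))p$, which completes the induction. The same bound holds for the posterior, so decoding fails. By degradation it also fails for every larger $p$.

Hence decodability requires $kp\le g^{-1}(\lambda)+o(1)$, which gives $\eta\le E_{\rm unif}(\lambda)+o(1)$.

In the scheme of [4], let $p$ be the crossover probability of the message bits. Doping the parity bits can only help, and it leaves the uniform recursion with CN degree $k-d$. So again $kp\le g^{-1}(\lambda)+o(1)$. The parity bits are more reliable than the message bits, so $\eta\le kh(p)/(d\ln2)\le E_{\rm unif}(\lambda)+o(1)$. ∎

## VI. Conclusion

We determined the largest DE threshold, measured in entropy, that any choice of positions and symmetric channels can give a random regular LDPC code of large degree. At a fixed rate, UDP gains nothing to first order over a uniform BSC. When the CN degree is exponential in the VN degree, the gain is substantial. It comes from a staircase of reliabilities, combined beyond $\lambda_*$ with a seed of checks that is decoded last. Hard decisions suffice to reach the optimum. Every regular code without 4-cycles reaches it too, so random codes are asymptotically the least improvable of these codes.

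The results require $d\to\infty$ and concern equal capacity, so they do not conflict with the gains in [4] at small degrees and equal average crossover probability. Our construction dopes most bits, and we do not model the inner code that would produce the reliabilities. Two questions remain open: the exact value of $\eta^*$ at fixed small degrees, and whether the converse holds for BP run on the finite graph beyond the tree-like range.

## References

[1] R. G. Gallager, "Low-density parity-check codes," *IRE Trans. Inf. Theory*, 1962.

[2] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, 2013.

[3] S. Kudekar and R. Urbanke, "Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation," arXiv:2612.39978.

[4] B. Dabak, E. Tiryaki, R. Calderbank, and A. Hareedy, "LDPC decoders prefer more reliable parity bits: Unequal data protection over BSC," arXiv:2304.14278.

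[5] B. Dabak, A. Hareedy, A. Ashikhmin, and R. Calderbank, "Unequal error protection achieves threshold gains on BEC and BSC via higher fidelity messages," arXiv:2101.09238.

[6] T. Richardson and R. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, 2001.

[7] T. Richardson and R. Urbanke, "Efficient encoding of low-density parity-check codes," *IEEE Trans. Inf. Theory*, 2001.

[8] Z. Izhakian, S. Janson, and J. Rhodes, "Superboolean rank and the size of the largest triangular submatrix of a random matrix," *Proc. Amer. Math. Soc.*, 2015.

[9] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

[10] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, 2014.

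[11] Y.-Y. Jian, H. D. Pfister, and K. R. Narayanan, "Approaching capacity at high rates with iterative hard-decision decoding," arXiv:1202.6095.

[12] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[13] J. L. Fan, "Array codes as low-density parity-check codes," in *Proc. 2nd Int. Symp. Turbo Codes*, 2000.

[14] A. Dehghan and A. H. Banihashemi, "On the Tanner graph cycle distribution of random LDPC, random protograph-based LDPC, and random quasi-cyclic LDPC code ensembles," *IEEE Trans. Inf. Theory*, 2018.
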